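# A Complete Identification Theory for Data Fusion under Linear Parallel Trends Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The triple difference framework combines two domains through one linear restriction on conditional means. We determine what an arbitrary finite list of such restrictions identifies. The datasets may record different covariates, and their compositions may differ or agree on specified margins. We assume strict positivity and finite second moments, impose no causal graph, and ask for identification at every law.

When each restriction and the target use a single conditioning set, which may vary between restrictions, two rules are sound and complete. They can be checked in polynomially many arithmetic operations, and every unconditional parameter they identify has a sequentially doubly robust estimator. A weighted version of the rules is complete, for generic propensity scores, when groups that record the conditioning covariates are pooled.

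When restrictions with constant coefficients may mix conditioning sets, identification is polynomial-time equivalent to semidefinite feasibility, and hence decidable. Every identified parameter then has a sum-of-squares certificate and is Hölder-stable under violations of the restrictions. As an application, we characterize which effects a multi-period triple difference design identifies under compositional changes.

## 1 Introduction

A triple difference design corrects a difference-in-differences (DiD) comparison in a target domain with a second comparison in a reference domain (Olden and Møen, 2022). Akbari, Kiyavash and Ghassami (2025) derived outcome regression, weighting and doubly robust formulas for two domains and two periods, allowing the composition of the sample to change over time. They observed that this is a data fusion problem which the existing data fusion frameworks do not address. Those frameworks are built on conditional independence, whereas parallel trends is a linear restriction on conditional means.

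This paper supplies the missing framework. A researcher may have many domains and periods, datasets that record different covariates, and trend assumptions that are credible given different covariates. We ask which effects follow from such a list. A complete answer must also prove non-identification whenever it fails to establish identification. Throughout, we assume strict positivity and finite second moments, and leave the ranges and the dependence structure of the covariates unrestricted.

Our identification results come in two parts.

1. **One conditioning set per restriction and for the target.** Two operations exhaust what can be learned: differencing at a common conditioning set, and averaging over a common covariate law (Theorem 1). If they do not reach the target, we construct two models with finite covariates and binary outcomes that agree on all datasets and disagree on the target. Theorem 2 extends this, for generic propensity scores, to pooled groups that record the conditioning covariates.
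2. **Arbitrary linear restrictions with constant coefficients.** These include exclusion and additivity restrictions. We show that nonparametric identification reduces exactly to a finite problem about second moments (Theorem 3). It is computationally equivalent to semidefinite feasibility (Theorem 4), and it always comes with a uniform sensitivity bound (Corollary 1).

On the estimation side, every derivation of an unconditional target under Theorem 1 yields an outcome regression formula, a weighting formula and a doubly robust estimator (Proposition 1). We also find that the conclusion of Akbari et al., that stable composition is unnecessary for identification, can fail with three periods. Corollary 2 says exactly when it survives.

**Related literature.** Identification under parallel trends has mostly been established one design at a time. Examples include covariates (Abadie, 2005), staggered adoption (Callaway and Sant'Anna, 2021; Ortiz-Villavicencio and Sant'Anna, 2025), compositional changes (Sant'Anna and Xu, 2025), and equi-confounding across data sources (Ghassami et al., 2022). Closest to our aim are Zhang et al. (2021), who exploit equality constraints in linear structural models, and Chen and Darwiche (2024), who study identifiability when constraints are added to a graph.

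For graphical assumptions, do-calculus is complete with one observational law (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), and it underlies the data fusion program of Bareinboim and Pearl (2016). It is incomplete when the inputs are arbitrary margins (Kivva, Novik and Kiyavash, 2026). Implication among arbitrary conditional independence statements is undecidable (Li, 2023). Linear restrictions on conditional means turn out to admit a complete theory even with arbitrary margins.

Our proofs borrow additive secret sharing (Karnin, Greene and Hellman, 1983), the decomposition of Hoeffding (1948), and the linearity of regressions in elliptical laws (Kelker, 1970). The certificates use facial reduction (Borwein and Wolkowicz, 1981), with the encoding of Ramana (1997) and the error bound argument of Sturm (2000). They resemble the real radical algorithm of Cimprič et al. (2013). The estimator follows the known construction for nested regressions (Bang and Robins, 2005; Luedtke et al., 2017).

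**Organization.** Section 2 defines the problem. Sections 3 and 4 treat identification and estimation, and Section 5 treats multi-period triple differences. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Designs and Models

Units belong to a finite set $\mathcal C$ of *cells*, such as combinations of domain, group and sampling period. The covariates $X=(X_1,\dots,X_p)$ take values in unspecified standard Borel spaces.

There is a finite set $J$ of real outcomes, which may be potential outcomes. Outcome $Y_j$ belongs to cell $c(j)$, so the same variable in two cells counts as two outcomes. Let $P_c$ be the law of $X$ and the outcomes of cell $c$, and put

$$\mu_{j,S}=\mathbb E_{c(j)}[Y_j\mid X_S],\qquad \mu_S=(\mu_{j,S})_{j\in J},\qquad S\subseteq[p]=\{1,\dots,p\}.$$

**Assumption 1 (Strict positivity and moments).** Every outcome has a finite second moment. For some $\kappa<\infty$, $P_c(X\in\cdot)\le\kappa P_{c'}(X\in\cdot)$ for all $c,c'$.

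A *design* consists of three finite lists and a target.

- **Datasets.** A dataset $(c,O,I)$ reveals the law of $(X_O,(Y_j)_{j\in I})$ in cell $c$. There is at least one dataset.
- **Stability statements.** A statement $(c,c',V)$ says that $X_V$ has the same law in cells $c$ and $c'$.
- **Restrictions.** Each has the form
$$\sum_{j,S}a_{j,S}\,\mu_{j,S}=0\quad\text{almost surely}.\tag{1}$$
- **Target.** This is $\tau=\sum_{j,S}q_{j,S}\,\mu_{j,S}$. All its conditioning sets lie in the covariate set of one dataset, whose cell we call $c_*$.

Coefficients are constants, except in the pooled designs of Section 2.2. A *model* is a family $(P_c)$ satisfying Assumption 1, the stability statements and the restrictions.

**Definition 1.** The target is *identified* if any two models on the same covariate spaces that agree on all datasets have almost surely equal targets.

A design is *single-level* if each restriction, and the target, uses only one set $S$. We then write a restriction as $a\cdot\mu_S=0$ and the target as $q\cdot\mu_{S_*}$.

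**Example 1 (Triple difference).** With repeated cross-sections the cells are $(g,d,t)\in\{0,1\}^3$. The conditional parallel difference in trends assumption of Akbari et al. is

$$\sum_{g,d,t}(-1)^{g+d+t}\,\mathbb E_{g,d,t}[Y^{(0)}\mid X]=0.$$

The outcome $Y^{(0)}$ is recorded in seven cells, and $Y^{(1)}$ in cell $(1,1,1)$. The average treatment effect on the treated (ATT) is $\mathbb E_{1,1,1}[Y^{(1)}-Y^{(0)}]$, so $S_*=\emptyset$. With panel data the cells are $(g,d)$, and each carries outcomes for both periods.

Ordinary parallel trends, mean exchangeability between cells and additive equi-confounding are also single-level. An exclusion restriction $\mu_{j,S}=\mu_{j,R}$ with $R\ne S$ is not.

### 2.2 Levels, Classes and Pooled Groups

The set $\mathcal S$ of *levels* consists of $\emptyset$, $[p]$ and all covariate sets named in the design. From now on, $R$ and $S$ range over $\mathcal S$.

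At level $S$, link two cells if a stability statement relates them with $V\supseteq S$. The connected components are the *classes* at level $S$. At level $\emptyset$, all cells form one class. A class is *recorded* if one of its cells has a dataset with $O\supseteq S$. The cells of a class share the law of $X_S$, and this law is known if the class is recorded.

If level $S$ has recorded classes, fix one of them, $B_0$. For each recorded class $B$ let

$$r_B=\frac{dP_B}{dP_{B_0}}(X_S),$$

and let $r_S$ collect these ratios for $B\ne B_0$. Up to the cell shares, they are propensity score ratios.

A regression in a union of recorded cells, such as all cohorts not yet treated, is an average of the cell regressions. For given cell shares, its weights are rational functions of $r_S$. Accordingly, a *pooled design* is a single-level design whose coefficients at level $S$ may be rational functions of $r_S$ with no poles at positive arguments.

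**Definition 2.** The target of a pooled design is *generically identified* if there are nonzero polynomials $\gamma_S$ such that it is identified among models with $\gamma_S(r_S)\ne0$ almost surely for all $S$.

This nondegeneracy condition involves only the observed laws.

## 3 Identification

### 3.1 Identification in Single-Level Designs

At each level we keep two sets of vectors indexed by $J$. The set $Z_S$ holds contrasts $a$ for which $a\cdot\mu_S$ has been shown to vanish. The set $K_S$ holds contrasts whose value is known. The distinction matters because zero can be averaged over an unknown covariate law.

Initially, $Z_S$ contains the restrictions at level $S$. For each dataset $(c,O,I)$, $K_O$ contains the unit vectors $e_j$, $j\in I$. We take the smallest sets that contain these vectors and are closed under two rules.

**Rule 1 (Differencing).** $Z_S$ and $K_S$ are linear spaces, and $Z_S\subseteq K_S$.

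**Rule 2 (Averaging).** Let $R\subseteq S$, and let $b$ be supported on the outcomes of one class at level $S$. If $b\in Z_S$, then $b\in Z_R$. If $b\in K_S$ and the class is recorded, then $b\in K_R$.

**Theorem 1 (Completeness).** *In a single-level design with constant coefficients, the target is identified if and only if $q\in K_{S_*}$. This can be decided in polynomially many arithmetic operations.*

*If $q\notin K_{S_*}$, then for every $\eta\in(0,1)$ there are two models with the same datasets and different targets, in which the covariates have finite ranges, the outcomes take values in $\{-1,1\}$, and every cell's covariate density relative to the uniform law lies in $[1-\eta,1+\eta]$.*

Thus bounding the outcomes, discretizing the covariates, or requiring nearly equal compositions cannot restore identification at every law. In Example 1, Rule 1 recovers the missing regression of $Y^{(0)}$ and Rule 2 averages it over the treated cell. This gives the outcome regression formula of Akbari et al.

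#### 3.1.1 Identification with Pooled Groups

For pooled designs, read Rule 1 over the field $\mathbb F_S$ of real rational functions of $r_S$. The *blocks* at level $S$ are the individual unrecorded classes and the union of all recorded classes. Let $\Delta_S$ multiply coordinate $j$ by $r_B$ if $c(j)$ lies in a recorded class $B$, and by $1$ otherwise. Replace Rule 2 by the following.

**Rule 2′ (Weighted averaging).** Let $R\subseteq S$, and let $b\in\mathbb R^J$ be supported on one block at level $S$. If $\Delta_Sb\in Z_S$, then $\Delta_Rb\in Z_R$. If $\Delta_Sb\in K_S$ and the block is the recorded one, then $\Delta_Rb\in K_R$.

**Theorem 2.** *In a pooled design, the target is generically identified if and only if $q\in K_{S_*}$ under Rules 1 and 2′. Otherwise, countermodels as in Theorem 1 exist for every choice of the $\gamma_S$. The criterion can be decided with probability one, using polynomially many arithmetic operations and evaluations of the coefficients at random points.*

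The resulting formula is valid in every model in which the denominators of its derivation do not vanish.

### 3.2 Identification in General Designs

We return to constant coefficients and allow each restriction to mix levels. A different kind of argument then becomes available.

**Example 2 (Additive bias).** In Example 1, let $X=(X_1,X_2)$. Replace the right side of the restriction by $\beta_1(X_1)+\beta_2(X_2)$, where the $\beta_i$ are regressions of two unrecorded auxiliary outcomes. Add two experiments. Experiment $i$ records $(X_i,Y^{(0)})$ and is assumed to share the regression on $X_i$ with the treated cell.

Let $u$ be the difference between the conditional ATTs of two models with the same datasets. Then $u=u_1(X_1)+u_2(X_2)$, and $\mathbb E[u\mid X_i]=0$ in the treated cell. Hence

$$\mathbb E[u^2]=\mathbb E[uu_1]+\mathbb E[uu_2]=0,$$

and the conditional ATT is identified.

We show that arguments of this kind suffice for every design. To compare two models, indexed by $\iota\in\{0,1\}$, introduce a basis vector $e_{j,S}^\iota$ for each regression in each model. These vectors span $\mathbb R^N$, where $N=2|J||\mathcal S|$. Let $F_S$ be the span of those whose level is contained in $S$. For coefficients $a$, put $a^\iota=\sum a_{j,S}e^\iota_{j,S}$. The vector $\delta=q^0-q^1$ represents the difference between the two targets.

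Let $\mathcal L$ be the linear space of tuples $\Gamma=(\Gamma_{c,\iota})$ of symmetric $N\times N$ matrices satisfying the following equations.

- **(G1)** $f^\top\Gamma_{c(j),\iota}(e^\iota_{j,[p]}-e^\iota_{j,S})=0$ for all $j,S,\iota$ and $f\in F_S$.
- **(G2)** As bilinear forms on $F_S$, $\Gamma_{c,\iota}=\Gamma_{c',\iota}$ whenever $c,c'$ share a class at level $S$. If the class of $c$ is recorded, also $\Gamma_{c,0}=\Gamma_{c,1}$ on $F_S$.
- **(G3)** Every $\Gamma_{c,\iota}$ annihilates $a^\iota$ for each restriction $a$. It also annihilates $e^0_{j,O}-e^1_{j,O}$ whenever $Y_j$ is recorded in a dataset with covariate set $O$.

These are the second-moment consequences of the design. A *Gram system* is a positive semidefinite tuple in $\mathcal L$ such that, for each $\iota$, $\ker\Gamma_{c,\iota}$ does not depend on $c$.

A *certificate of length $k$* is a sequence $U^1,\dots,U^k$ of positive semidefinite tuples with the following property. Put $\bar U^s_\iota=\sum_{t\le s}\sum_cU^t_{c,\iota}$, so that $\bar U^0_\iota=0$. There are tuples of matrices $H^s$ such that

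$$U^s-H^s-(H^s)^\top\in\mathcal L^\perp,\qquad \operatorname{range}H^s_{c,\iota}\subseteq\operatorname{range}\bar U^{s-1}_\iota,\qquad \delta\in\operatorname{range}\bar U^k_0.\tag{2}$$

Orthogonality refers to the sum of the trace inner products. In words, step $s$ exhibits a sum of second moments that must be zero, given the design and the earlier steps.

**Theorem 3 (Second moments determine identification).** *For every design with constant coefficients, the following are equivalent.*

1. *The target is identified.*
2. *Every Gram system satisfies $\Gamma_{c_*,0}\,\delta=0$.*
3. *There is a certificate of length at most $2N$.*

No iterated conditional expectations, nonlinear transformations or higher moments need to be considered.

Semidefinite feasibility asks, for rational symmetric matrices $A_i$ and rational numbers $b_i$, whether some $\Gamma\succeq0$ satisfies $\operatorname{tr}(A_i\Gamma)=b_i$ for all $i$.

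**Theorem 4 (Complexity).** *Identification for designs with rational constant coefficients and semidefinite feasibility reduce to each other in polynomial time, with one oracle call. In particular, identification is decidable.*

**Remark 1.** Suppose there is one cell, whose only dataset records all covariates and no outcome. The target is then identified exactly when the restrictions force it to vanish. So implication among restrictions (1), which include conditional mean independence statements, is decidable. This contrasts with the result of Li (2023) for conditional independence.

An *$\varepsilon$-model* is defined like a model, except that the left side of each restriction need only have $L^2(P_c)$ norm at most $\varepsilon$ for every $c$.

**Corollary 1 (Stability).** *Suppose a design with constant coefficients has a certificate of length $k$, and let $0\le\varepsilon\le1$. Any two $\varepsilon$-models with the same datasets, positivity constant $\kappa$, and all $\mathbb E[Y_j^2]\le1$ satisfy*

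$$\|\tau^0-\tau^1\|_{L^2(P_{c_*})}\le C\,\varepsilon^{2^{-k}},$$

*where $C$ depends only on the design, the certificate and $\kappa$.*

The exponent cannot always be one. In Example 2, let $X_1,X_2$ be standard normal with correlation $1-\varepsilon$ in every cell. Changing the treated cell's $Y^{(0)}$ from $0$ to $X_1-X_2$ violates the two experimental restrictions by $\varepsilon$. It moves the conditional ATT by $\sqrt{2\varepsilon}$.

## 4 Estimation

Consider a single-level design with constant coefficients and an identified target at level $\emptyset$. By Theorem 1 it has a derivation. Each recorded outcome, and each use of Rule 2 on a known contrast, contributes one regression. So the derivation is a recursion

$$\nu_i=\mathbb E_i[f_i\mid X_{R_i}],\quad i=1,\dots,m,\qquad R_m=\emptyset,\quad\tau=\nu_m.$$

Step $i$ uses one dataset, with law $P_i$ and covariate set $O_i\supseteq R_i$. At an *initial* step, $f_i$ is a recorded outcome and we set all $A_{il}=0$. At any other step, $f_i=\sum_{l<i}A_{il}\nu_l$ with constants $A_{il}$, and $R_i\subseteq R_l\subseteq O_i$ whenever $A_{il}\neq0$.

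Define weights backwards by

$$w_m=1,\qquad w_l=\sum_{i>l}A_{il}\,w_i\,\frac{dP_i}{dP_l}(X_{R_l})\quad(l<m).$$

Each $w_l$ is a bounded function of $X_{R_l}$, determined by the datasets. For square-integrable $\tilde\nu_i(X_{R_i})$ and bounded $\tilde w_i(X_{R_i})$, let $\tilde f_i$ be $f_i$ with $\tilde\nu$ in place of $\nu$, and put

$$\Psi(\tilde\nu,\tilde w)=\tilde\nu_m+\sum_i\mathbb E_i[\tilde w_i(\tilde f_i-\tilde\nu_i)].$$

The estimator $\hat\tau$ is the sample version of $\Psi$, with nuisance functions cross-fitted over a fixed number of equal folds (Chernozhukov et al., 2018).

**Proposition 1 (Weighting, double robustness and asymptotic normality).** *In this setting, $\tau=\sum_{i\text{ initial}}\mathbb E_i[w_if_i]$, and*

$$\Psi(\tilde\nu,\tilde w)-\tau=\sum_i\mathbb E_i\Big[(\tilde w_i-w_i)\big(\mathbb E_i[\tilde f_i\mid X_{R_i}]-\tilde\nu_i\big)\Big].\tag{3}$$

*Suppose further that:*

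- *the datasets $s$ supply independent i.i.d. samples of sizes $n_s$, with $n_s/n\to\lambda_s\in(0,\infty)$;*
- *the $\hat w_i$ are uniformly bounded, and all $\hat w_i,\hat\nu_i$ are $L^2$-consistent;*
- *$\|\hat w_i-w_i\|_2\,\|\mathbb E_i[\hat f_i\mid X_{R_i}]-\hat\nu_i\|_2=o_p(n^{-1/2})$ for each $i$ and each fold.*

*Then*

$$\sqrt n(\hat\tau-\tau)\xrightarrow{D}\mathcal N\Big(0,\ \sum_s\lambda_s^{-1}\operatorname{var}\Big(\sum_{i\text{ using }s}w_i(f_i-\nu_i)\Big)\Big).$$

By (3), it suffices for unbiasedness that either the weight or the regression is correct at each step. We do not claim efficiency, since a design may admit several derivations.

## 5 Application: Triple Differences over Several Periods

Take repeated cross-sections with cells $(g,d,t)$, $t=0,\dots,T$, each recording all covariates and its observed outcome. Group $(g,d)=(1,1)$ is treated from period 1 onward, without anticipation. The other groups are never treated.

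The only stability statements are that, within each group, the law of $X_V$ is the same in all periods. Thus $V=[p]$ fixes each group's composition, and $V=\emptyset$ leaves it free.

Encode the restrictions as a labeled multigraph on the periods. An edge $\{s,t\}$ with label $S$ asserts the restriction of Example 1 between periods $s$ and $t$, given $X_S$.

**Corollary 2.** *The ATT in period $t\ge1$ is identified if and only if there is a walk from $0$ to $t$ whose successive labels $S_1,\dots,S_k$ satisfy, for some $0\le h\le k$,*

$$S_1\supseteq\cdots\supseteq S_h,\qquad S_{h+1},\dots,S_k\subseteq V.$$

With fixed composition, any walk suffices. With unrestricted composition, the conditioning sets must be nested and non-increasing along the walk.

For example, assume the restriction between periods 0 and 1 given $X_1$, and between periods 1 and 2 given $(X_1,X_2)$. The period-2 ATT is identified when composition is fixed. It is not identified once arbitrarily small compositional changes are allowed. Exchanging the two conditioning sets restores identification.

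## 6 Conclusion

We characterized identification from finite lists of linear restrictions on conditional means. Differencing and averaging are complete for single-level designs. Sum-of-squares certificates are complete for all designs with constant coefficients.

Three limits should be kept in mind. First, as with do-calculus, a negative answer exhibits one pair of indistinguishable models. It does not preclude identification at particular laws, for instance under an instrument completeness condition. Second, the countermodels of Theorem 3 may have unbounded outcomes and functionally dependent covariates, so ruling these out may identify more in designs that are not single-level. Third, we do not treat independence assumptions among the covariates, or designs that both pool groups and mix levels.

# Appendices

Appendix A proves Theorems 1 and 2. Appendix B proves Theorems 3 and 4 and Corollary 1. Appendix C contains the remaining proofs. Two facts are used repeatedly.

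**T1 (Change of measure).** For $R\subseteq S$ and any cell $c$,

$$\mathbb E_c\Big[\frac{dP_{c(j)}}{dP_c}(X_S)\,\mu_{j,S}\,\Big|\,X_R\Big]=\frac{dP_{c(j)}}{dP_c}(X_R)\,\mu_{j,R}.$$

**T2 (Sharing).** For each nonempty level $S$, let $\xi_S$ be a random element of $\mathbb Z/n\mathbb Z$ or $\mathbb R/\mathbb Z$. Using fresh independent randomness, draw shares $(\xi_{S,i})_{i\in S}$ uniformly subject to $\sum_i\xi_{S,i}=\xi_S$. Define $X_i=(\xi_{S,i})_{S\ni i}$.

Any proper subset of the shares of $\xi_S$ is uniform and independent of the original variables. Hence $X_S$ determines $(\xi_R)_{R\subseteq S}$, and its law given all the original variables is a fixed kernel applied to $(\xi_R)_{R\subseteq S}$. In particular, conditioning an original variable on $X_S$ is the same as conditioning it on $(\xi_R)_{R\subseteq S}$.

## A Single-Level Designs

We prove Theorem 2 and then deduce Theorem 1. Define two real subspaces:

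- $Z_S^*$ is the span of the $b\in\mathbb R^J$ that are supported on one block and satisfy $\Delta_Sb\in Z_S$.
- $K_S^*$ consists of the $b\in\mathbb R^J$ that are supported on the recorded block and satisfy $\Delta_Sb\in K_S$.

For $R\subseteq S$, each block at level $S$ lies in a block at level $R$, and recorded cells stay recorded. Rule 2′ therefore gives

$$Z_S^*\subseteq Z_R^*,\qquad K_S^*\subseteq K_R^*.\tag{4}$$

### A.1 Soundness

Fix a finite derivation of $q\in K_{S_*}$. Let $\gamma_S$ be the product of its denominators at level $S$. Take two models with the same datasets and with $\gamma_S(r_S)\ne0$ almost surely.

If level $S$ has a recorded class, all laws of $X_S$ in the two models are equivalent, and $r_S$ is common to both. If it has none, then $K_S=Z_S$.

We claim that each vector derived in $Z_S$ has value zero, and that each vector derived in $K_S$ has the same value in both models. This holds initially, and Rule 1 preserves it. For Rule 2′ there are two cases.

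If $b$ is supported on an unrecorded class $B$, then $\mathbb E_B[b\cdot\mu_S\mid X_R]=b\cdot\mu_R$. Since $\Delta_Rb$ is a scalar multiple of $b$, zero values are preserved.

If $b$ is supported on the recorded block, T1 shows that

$$\mathbb E_{B_0}[(\Delta_Sb)\cdot\mu_S\mid X_R]$$

equals $(\Delta_Rb)\cdot\mu_R$ times a known positive density ratio. The law of $X_S$ in $B_0$ is known, so zero values and common values are both preserved. This proves the claim, and hence generic identification.

### A.2 Completeness

Suppose $q\notin K_{S_*}$, and fix nonzero polynomials $\gamma_S$. Choose a basis of $Z_S$ and extend it to a basis of $K_S$. Let $Z_S(r)$ and $K_S(r)$ be the real spans of these bases evaluated at $r$.

Multiply $\gamma_S$ by finitely many nonzero denominators and minors, so that the following hold whenever $\gamma_S(r)\ne0$:

- the bases are defined and independent at $r$;
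- the initial memberships, and those defining $Z_S^*$ and $K_S^*$, remain true at $r$;
- $q(r)\notin K_S(r)$ if $S=S_*$.

Conversely, a rational vector that lies in $Z_S(r)$ for a nonempty open set of $r$ lies in $Z_S$, because the relevant minors vanish identically. The same holds for $K_S$.

**Local configurations.** Let $\mathcal H_S$ be the space of pairs $\ell=(\ell^0,\ell^1)\in\mathbb R^{\mathcal C}\times\mathbb R^{\mathcal C}$ such that each $\ell^\iota$ is constant on the classes at level $S$, and $\ell^0=\ell^1$ on recorded classes. These pairs will be the covariate densities of the two models.

A positive $\ell\in\mathcal H_S$ has ratios $r_B=\ell^0_B/\ell^0_{B_0}$. Call it *regular* if $\gamma_S(r)\ne0$. The map $\ell\mapsto r$ is continuous and open, so regular points are open and dense among positive points.

A *configuration* at a regular $\ell$ is a pair $m^0,m^1\in\mathbb R^J$ with

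$$m^0,m^1\perp Z_S(r),\qquad m^1-m^0\perp K_S(r).$$

Its *moment* is $(\ell^0\circ m^0,\ \ell^1\circ m^1)$, where $(\ell^\iota\circ m)_j=\ell^\iota_{c(j)}m_j$. Put

$$\mathcal W_S=\{(M^0,M^1):\ M^0,M^1\perp Z_S^*,\ \ M^1-M^0\perp K_S^*\}.$$

For $R\subseteq S$ we have $\mathcal H_R\subseteq\mathcal H_S$, and (4) gives $\mathcal W_R\subseteq\mathcal W_S$.

**Lemma 1.** *For any nonempty open set $\Omega\subseteq\mathcal H_S$ of regular points, the span of the moments of configurations at points of $\Omega$ is $\mathcal W_S$.*

*Proof.* If $b$ is supported on one block, then $\ell^\iota\circ b$ is a positive multiple of $\Delta_S(r)b$. On the recorded block, the multiple is the same for both $\iota$. Hence every moment lies in $\mathcal W_S$.

Now let $(b^0,b^1)$ be orthogonal to all the moments. Testing against configurations with $m^0=m^1$, and then with $m^0=0$, gives

$$\ell^0\circ b^0+\ell^1\circ b^1\in Z_S(r),\qquad \ell^1\circ b^1\in K_S(r)\qquad(\ell\in\Omega).$$

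For an unrecorded class $B$, we can vary $\ell^\iota_B$ alone without changing $r$. So the part $b^\iota_B$ of $b^\iota$ on $B$ lies in $Z_S(r)$ throughout $\Omega$, and hence in $Z_S^*$.

Subtract these parts from the last display. The recorded parts then satisfy $b^0_{\rm rec}+b^1_{\rm rec}\in Z_S^*$ and $b^1_{\rm rec}\in K_S^*$. Therefore, on $\mathcal W_S$,

$$b^0\cdot M^0+b^1\cdot M^1=\sum_{B,\iota}b^\iota_B\cdot M^\iota+(b^0_{\rm rec}+b^1_{\rm rec})\cdot M^0+b^1_{\rm rec}\cdot(M^1-M^0)=0.$$

So every vector orthogonal to the moments is orthogonal to $\mathcal W_S$. ∎

**Joining the levels.** Let $\xi_S$, $S\ne\emptyset$, be independent and uniform on $\mathbb Z/4|J|\mathbb Z$. By induction on inclusion, we define a regular point $\ell_S$ and a configuration $m_S$ at $\ell_S$, with moment $M_S$. They are functions of $(\xi_R)_{R\subseteq S}$ and satisfy

$$(\ell_S,M_S)=\sum_{R\subseteq S}(h_R,u_R),\qquad (h_R,u_R)\in\mathcal H_R\times\mathcal W_R.\tag{5}$$

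For $R\ne\emptyset$, the increment $(h_R,u_R)$ will average to zero over $\xi_R$ with the other variables fixed, and $\|h_R\|_\infty<\eta/|\mathcal S|$.

Start with $\ell_\emptyset=\mathbf 1$ and $m^0_\emptyset=0$. If $S_*=\emptyset$, choose $m^1_\emptyset\perp K_\emptyset$ with $q\cdot m^1_\emptyset\ne0$. Otherwise take $m^1_\emptyset=0$.

For $S\ne\emptyset$, fix $(\xi_R)_{R\subsetneq S}$ and put

$$(\bar\ell,\bar M)=\sum_{R\subsetneq S}(h_R,u_R)\in\mathcal H_S\times\mathcal W_S.$$

The point $\bar\ell$ is positive. So the $h\in\mathcal H_S$ with $\|h\|_\infty<\eta/|\mathcal S|$ and both $\bar\ell\pm h$ regular form a nonempty open set. Since $\dim\mathcal W_S\le2|J|$, Lemma 1 gives $h^{(1)},\dots,h^{(2|J|)}$ in this set, with configurations at the points $\bar\ell+h^{(i)}$ whose moments span $\mathcal W_S$.

Let $\xi_S$ select $\ell_S$ from the list of $4|J|$ points $\bar\ell\pm h^{(i)}$. Their average is $\bar\ell$. Assign configurations as follows.

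- At the points $\bar\ell-h^{(i)}$, use the zero configuration if $S\ne S_*$. If $S=S_*$, use one with $m^0=0$ and $q(r)\cdot m^1\ne0$, which exists because $q(r)\notin K_S(r)$.
- At the points $\bar\ell+h^{(i)}$, multiply the chosen configurations by real scalars so that the $4|J|$ moments average to $\bar M$. The spanning property makes this possible.

Setting $(h_S,u_S)=(\ell_S-\bar\ell,\ M_S-\bar M)$ completes the induction.

**The two models.** Form $X$ by T2. Its law $Q$ is uniform on a finite product set. For $R\not\subseteq S$, the increment $(h_R,u_R)$ has conditional mean zero given $X_S$, because $\xi_R$ is integrated out. So (5) yields

$$\mathbb E_Q[(\ell_{[p]},M_{[p]})\mid X_S]=(\ell_S,M_S).\tag{6}$$

Multiply all configurations by one small positive constant, so that $\sum_j|m^\iota_{j,[p]}|<1$ everywhere. In model $\iota$ and cell $c$, give $X$ the density $\ell^\iota_{c,[p]}$ relative to $Q$. This density lies in $[1-\eta,1+\eta]$, and it integrates to one by (6).

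Writing $J_c$ for the outcomes of cell $c$, let

$$P^\iota_c(Y_{J_c}=y\mid X)=2^{-|J_c|}\Big(1+\sum_{j\in J_c}y_j\,m^\iota_{j,[p]}\Big),\qquad y\in\{-1,1\}^{J_c}.$$

By (6), $X_S$ has density $\ell^\iota_{c,S}$ and $\mu^\iota_{j,S}=m^\iota_{j,S}$. The stability statements hold because $\ell_S\in\mathcal H_S$. The restrictions hold because $m_S$ is a configuration. Regularity gives $\gamma_S(r_S)\ne0$.

A dataset $(c,O,I)$ has density

$$\ell^\iota_{c,O}\,2^{-|I|}\Big(1+\sum_{j\in I}y_j\,m^\iota_{j,O}\Big).$$

This does not depend on $\iota$, since $c$ is recorded at level $O$ and $e_j\in K_O$ for $j\in I$. By the choice made at level $S_*$, the two targets differ with positive probability.

### A.3 The Algorithm

Process the levels in order of decreasing size. The space $Z_S$ is spanned by its initial vectors and the spaces $\Delta_SZ^*_{S'}$, $S'\supsetneq S$. The space $K_S$ is spanned by $Z_S$, its initial vectors and the spaces $\Delta_SK^*_{S'}$.

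To compute $K_S^*$, evaluate these generators at $|J|$ independent positive points $r$, drawn from a law with a density. Intersect the resulting spaces

$$\{b\text{ supported on the recorded block}:\ \Delta_S(r)b\in K_S(r)\}.$$

Almost surely, each space contains $K_S^*$. A fresh point almost surely excludes any given vector outside $K_S^*$. So the dimension falls at each step until the intersection equals $K_S^*$.

Compute $Z_S^*$ block by block in the same way. Finally, test $q\in K_{S_*}$ at one more random point. This takes polynomially many Gaussian eliminations and proves Theorem 2. ∎

### A.4 Proof of Theorem 1

Let $Z_S,K_S$ now denote the real spaces given by Rules 1 and 2. Rule 2 is a special case of Rule 2′. We check that the $\mathbb F_S$-spans of these spaces are closed under Rule 2′.

For an unrecorded block this is immediate. For the recorded block, suppose $\Delta_Sb=\sum_Br_Bb_B$ lies in the $\mathbb F_S$-span of $K_S$. Then $\sum_Br_B(v\cdot b_B)=0$ for every real $v\perp K_S$. The $r_B$, including $r_{B_0}=1$, are linearly independent over $\mathbb R$, so each $b_B\in K_S$. Rule 2 gives $b_B\in K_R$, and hence $\Delta_Rb$ lies in the $\mathbb F_R$-span of $K_R$. The argument for $Z_S$ is the same.

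The two calculi therefore derive the same constant targets. A derivation by Rules 1 and 2 has only constant coefficients, so Section A.1 applies to all models. Section A.2 supplies the countermodels. Finally, Rule 2 requires only intersections with coordinate subspaces, so the algorithm needs no random points. ∎

## B General Designs

We prove Theorem 3 in the order $1\Rightarrow2\Rightarrow3\Rightarrow1$. The last implication also proves Corollary 1.

### B.1 Statement 1 Implies Statement 2

Let $\Gamma$ be a Gram system with $\delta^\top\Gamma_{c_*,0}\delta>0$. We construct two indistinguishable models with different targets. For $W\in\mathbb R^N$, write $W_S$ for its coordinates in $F_S$.

**Making the level-$\emptyset$ coordinates constant.** Begin with $W\sim\mathcal N(0,\Gamma_{c,\iota})$. By (G2), the law of $W_\emptyset$ is the same for all $(c,\iota)$. Choose $w_0$ in its support so that $\delta\cdot W$ has positive conditional second moment given $W_\emptyset=w_0$, under $(c_*,0)$. This is possible because its unconditional second moment is positive.

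Let $\mathcal N(z_{c,\iota},\Sigma_{c,\iota})$ be the Gaussian conditional law given $W_\emptyset=w_0$. It has three properties.

- **(a)** Its support is $\{w\in\operatorname{range}\Gamma_{c,\iota}:w_\emptyset=w_0\}$, which does not depend on $c$.
- **(b)** Its marginal on $F_S$ depends only on $w_0$ and on the form $\Gamma_{c,\iota}$ restricted to $F_S$.
- **(c)** For $c=c(j)$, the variable $(e^\iota_{j,[p]}-e^\iota_{j,S})\cdot W$ is centered and independent of $W_S$.

Property (c) holds before conditioning by (G1). It survives conditioning because $W_\emptyset$ is part of $W_S$.

**Obtaining strict positivity.** Let $\zeta=(3/\chi_3^2)^{1/2}$. In model $\iota$ and cell $c$, now set

$$W=z_{c,\iota}+\zeta G,\qquad Y_j=e^\iota_{j,[p]}\cdot W+\zeta G'_j\quad(j\in J_c).$$

Here $\zeta,G,G'$ are independent, $G\sim\mathcal N(0,\Sigma_{c,\iota})$, and $G'$ is centered Gaussian. Choose the covariance of $G'$ so that $(e^\iota_{j,[p]}\cdot G+G'_j)_{j\in J_c}$ has covariance $\lambda\,\mathrm{Id}$, for one sufficiently large $\lambda$ common to all $(c,\iota)$.

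By (a), within each model the laws of $W$ are nondegenerate Student laws with three degrees of freedom on one affine space. If that space has dimension $n_0$, each density is comparable to $(1+|w|^2)^{-(3+n_0)/2}$. So the density ratios are bounded. Second moments are finite.

Encode each $W_S$, $S\ne\emptyset$, as $\xi_S\in\mathbb R/\mathbb Z$ by a fixed Borel injection, and form $X$ by T2. The same kernel is used in every cell, so Assumption 1 holds.

**Verifying the design.** Given $\zeta$, property (c) shows that $Y_j-e^\iota_{j,S}\cdot W$ is centered and independent of $W_S$. With T2, this gives

$$\mu^\iota_{j,S}=e^\iota_{j,S}\cdot W.\tag{7}$$

The restrictions follow from (7), (G3) and (a). The stability statements follow from (G2), (b) and T2.

For a dataset $(c,O,I)$, the vector $(W_O,Y_I)$ is Gaussian given $\zeta$. Its parameters agree in the two models, for three reasons:

- the law of $W_O$ agrees by (G2) and (b);
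- the mean of $Y_j$ and its covariance with $W_O$ are those of $e^\iota_{j,O}\cdot W$, and $e^0_{j,O}\cdot W=e^1_{j,O}\cdot W$ by (G3);
- the covariance of $Y_I$ is $\zeta^2\lambda\,\mathrm{Id}$.

By T2, the laws of $(X_O,Y_I)$ agree. Finally, (7) gives $\tau^0-\tau^1=\delta\cdot W$, which is nonzero with positive probability by the choice of $w_0$. ∎

### B.2 Statement 2 Implies Statement 3

We build a certificate one step at a time. After $s$ steps, let $\mathcal N_\iota=\operatorname{range}\bar U^s_\iota$. Let $\mathcal E$ be the space of symmetric tuples with $\Gamma_{c,\iota}\mathcal N_\iota=0$ for all $c,\iota$. Its orthogonal complement consists of the tuples $H+H^\top$ with $\operatorname{range}H_{c,\iota}\subseteq\mathcal N_\iota$.

Suppose $\mathcal L\cap\mathcal E$ contains a tuple with every $\Gamma_{c,\iota}$ positive definite on $\mathcal N_\iota^\perp$. This is a Gram system with kernels $\mathcal N_\iota$. Statement 2 gives $\delta\in\mathcal N_0$, so the certificate is finished.

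Otherwise, the subspace $\mathcal L\cap\mathcal E$ misses the cone of such tuples, which is open and convex in $\mathcal E$. Separation gives a nonzero positive semidefinite $U^{s+1}\in\mathcal E$ with

$$U^{s+1}\in(\mathcal L\cap\mathcal E)^\perp=\mathcal L^\perp+\mathcal E^\perp.$$

This is a valid next step in (2). It strictly increases $\dim\mathcal N_0+\dim\mathcal N_1$, which can happen at most $2N$ times. ∎

### B.3 Corollary 1, and Statement 3 Implies Statement 1

Take two $\varepsilon$-models as in Corollary 1. Within model $\iota$, interpret $e^\iota_{j,S}$ as the function $\mu^\iota_{j,S}$. Interpret $e^{1-\iota}_{j,S}$ as $\mu^{1-\iota}_{j,S}$ if level $S$ has a recorded class, and as zero otherwise.

At a level with a recorded class, the two models share one cell's law of $X_S$. So by Assumption 1, all these functions are well defined and have second moments at most $\kappa^2$ in every cell. Let $\Gamma_{c,\iota}$ be their second-moment matrix under $P^\iota_c$.

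Equations (G1) hold by the definition of conditional expectation. Equations (G2) hold because the same functions of $X_S$ are integrated against equal laws. Equations (G3) hold up to $C\varepsilon$, by the Cauchy–Schwarz inequality and the equality of the datasets. Positivity gives $\Gamma_{c,\iota}\preceq\kappa\,\Gamma_{c',\iota}$.

We show by induction on $s$ that, for all $c$ and $\iota$,

$$(f^\top\Gamma_{c,\iota}f)^{1/2}\le C|f|\,\varepsilon^{2^{-s}}\qquad(f\in\operatorname{range}\bar U^s_\iota).\tag{8}$$

This is trivial for $s=0$. For the inductive step, every element of $\mathcal L^\perp$ is a linear combination of the equations (G1)–(G3). Hence

$$|\langle U^s-H^s-(H^s)^\top,\Gamma\rangle|\le C\varepsilon.$$

Applying (8) at step $s-1$ to the columns of $H^s$ gives $|\langle H^s,\Gamma\rangle|\le C\varepsilon^{2^{-(s-1)}}$. Therefore $\langle U^s,\Gamma\rangle\le C\varepsilon^{2^{-(s-1)}}$.

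Write $U^s_{c,\iota}=\sum_lv_lv_l^\top$. Then $\langle U^s,\Gamma\rangle$ is a sum of nonnegative terms $v_l^\top\Gamma_{c,\iota}v_l$, so each obeys the same bound. Positivity transfers the bound to the other cells of model $\iota$. Taking square roots and linear combinations proves (8).

Applying (8) to $\delta$ proves Corollary 1. Taking $\varepsilon=0$, after rescaling the outcomes, proves statement 1. This completes the proof of Theorem 3. ∎

### B.4 Proof of Theorem 4

**From identification to feasibility.** For $\bar U\succeq0$, the inclusion $\operatorname{range}H\subseteq\operatorname{range}\bar U$ holds exactly when

$$\begin{pmatrix}\bar U&H\\H^\top&D\end{pmatrix}\succeq0\quad\text{for some symmetric }D.$$

This also applies to the single column $H=\delta$. The space $\mathcal L^\perp$ has an explicit rational spanning set of polynomial size, given by (G1)–(G3). Padding with zero steps, we may take $k=2N$.

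The existence of a certificate is therefore one semidefinite feasibility problem of polynomial size. It is decidable because the first-order theory of the real numbers is decidable (Tarski, 1951).

**From feasibility to identification.** Given $n\times n$ matrices $A_i$ and numbers $b_i$, use one cell, with one dataset that records all covariates and no outcome. Introduce outcomes $Y_0,\dots,Y_n$, put $f_j=\mu_{j,[p]}$, and take $f_0$ as the target. We will impose, in $L^2$,

$$\sum_{j,l=1}^n(A_i)_{jl}\langle f_j,f_l\rangle=b_i\|f_0\|^2\qquad\text{for every }i.\tag{9}$$

By the identity $4\alpha xy=(\alpha x+y)^2-(\alpha x-y)^2$, each equation has the form $\sum_s\|u_s\|^2=\sum_s\|v_s\|^2$, where the $u_s,v_s$ are rational linear combinations of the $f_j$.

For each equation, introduce new outcomes whose regressions on $X$ are called $u'_s,v'_s$, and require

$$u'_s\perp u'_t,\qquad v'_s\perp v'_t\qquad(s\ne t),$$

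$$u'_s+u_s\perp u'_s-u_s,\qquad v'_s+v_s\perp v'_s-v_s,\qquad \sum_s(u'_s+v'_s)\perp\sum_s(u'_s-v'_s).$$

These relations imply the equation. Conversely, any solution of the equation extends to a solution of the relations, by placing the new vectors along fresh orthogonal directions.

For each required relation $u\perp v$, introduce a new covariate $X_l$, $l\ge2$, and impose

$$\mathbb E[u+v\mid X_l]=v.$$

This restriction has the form (1). It makes $v$ a function of $X_l$ and gives $\mathbb E[u\mid X_l]=0$, so it implies $u\perp v$. The design has polynomial size.

If the semidefinite problem is infeasible, then (9) forces $f_0=0$ in every model. So the target is identified.

If it is feasible, there is a centered Gaussian outcome vector $Y$ that satisfies all the orthogonality relations and has $\operatorname{var}(Y_0)=1$. Set $X_1=Y$. For each relation $u\perp v$, set its covariate $X_l$ equal to $v$. Orthogonal jointly Gaussian centered variables are independent, so every restriction holds. Replacing all outcomes by zero, with the same law of $X$, gives a second model with the same dataset and a different target. ∎

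## C Omitted Proofs

### C.1 Proof of Proposition 1

For $l<m$, the definition of the weights gives

$$\mathbb E_l[w_l\tilde\nu_l]=\sum_{i>l}A_{il}\,\mathbb E_i[w_i\tilde\nu_l].$$

Together with $w_m=1$, this shows that every $\tilde\nu_l$ cancels from $\Psi(\tilde\nu,w)$. What remains is $\sum_{i\text{ initial}}\mathbb E_i[w_if_i]$. Taking $\tilde\nu=\nu$ shows that this equals $\tau$. Subtracting $\Psi(\tilde\nu,w)=\tau$ from $\Psi(\tilde\nu,\tilde w)$ and conditioning on $X_{R_i}$ gives (3).

On each fold, the estimation error has three parts. The first is the sum of the sample means of $w_i(f_i-\nu_i)$. The second is (3), which is $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality. The third is the sum of the centered sample means of

$$\hat w_i(\hat f_i-f_i-\hat\nu_i+\nu_i)+(\hat w_i-w_i)(f_i-\nu_i).$$

The first summand here is $o_p(1)$ in $L^2$, by consistency and boundedness. So is the second, by truncating the square-integrable variable $f_i-\nu_i$. Chebyshev's inequality, conditional on the other folds, shows that the third part is $o_p(n^{-1/2})$.

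Averaging over folds and applying the central limit theorem within each dataset completes the proof. ∎

### C.2 Proof of Corollary 2

All classes are recorded, so it suffices to track the spaces $K_S$. Every observed outcome lies in every $K_S$, and we work modulo their span. Write $e_t$ for the untreated outcome of cell $(1,1,t)$, so that $e_0=0$. An edge $\{s,t\}$ with label $S$ puts $e_t-e_s$ in $K_S$. By Theorem 1, the period-$t$ ATT is identified exactly when $e_t\in K_\emptyset$.

Let $\mathcal R_S$ be the set of periods reachable from $0$ by a walk whose labels are nested, non-increasing, and all contain $S$. Define $K'_S$ as follows.

- If $S\not\subseteq V$, it is spanned by the $e_t$ with $t\in\mathcal R_S$ and the edge differences with label $S$.
- If $S\subseteq V$, it is spanned by the $e_t$ with $t\in\mathcal R_\emptyset$ and the edge differences whose labels are contained in $V$.

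Applying the two rules along a walk gives $e_t\in K_\emptyset$ for $t\in\mathcal R_\emptyset$. At levels contained in $V$, the cells $(1,1,t)$ lie in one class, so Rule 2 carries the edge differences down to level $\emptyset$. Hence $K'_\emptyset\subseteq K_\emptyset$.

Conversely, the spaces $K'_S$ contain the initial vectors, and we check that they are closed under Rule 2. For $S\subseteq V$, we have $K'_R=K'_S$ for all $R\subseteq S$. For $S\not\subseteq V$, the classes are single cells, so only multiples of a single $e_t$ can be averaged. If $e_t\in K'_S$, then $t$ is joined to $\mathcal R_S$ by edges with label $S$. So $t\in\mathcal R_S\subseteq\mathcal R_R$, and $e_t\in K'_R$.

It follows that $K_\emptyset=K'_\emptyset$. Finally, $e_t\in K'_\emptyset$ exactly when $t$ is joined to $\mathcal R_\emptyset$ by edges whose labels are contained in $V$. This is the stated condition. ∎
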